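# SHARP BOUNDS FOR SMOOTHED CONJUGATE KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss's conjugate Krylov subspace (CKS) methods orthogonalize the residuals with respect to step-dependent matrices $Z_j$. He suggested keeping $Z_j$ near the identity and smoothing the residuals, in the hope of approaching GMRES. We determine the worst case of this approach over all systems, in exact arithmetic and without restarts, when $\|Z_j-I\|\le\varepsilon$ for a fixed $0<\varepsilon<1$.

Let $\omega=(1-\varepsilon^2)^{-1/2}$. After $k$ steps with minimal residual smoothing, the supremum of the ratio to the GMRES residual norm is exactly $\omega^{k-1}$ for general CKS methods. It is of order $\omega^{k/3}$ for Weiss's three-term method started with $Z_1=Z_2=I$. It is asymptotic to $(\omega-1)k/3$ if his update conditions are imposed from the first step, and to $\varepsilon\ln k/(\pi(1-\varepsilon))$ for a constant symmetric $Z$. The smoothed three-term method with $Z_1=Z_2=I$ can stagnate for arbitrarily many steps on systems of bounded condition number on which GMRES converges geometrically.

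**Key words.** conjugate gradients, Krylov methods, residual smoothing, short recurrences, lower bounds.

**AMS subject classifications.** 65F10, 15A60.

## 1. Introduction.

Consider a linear system

$$Ax=b \tag{1.1}$$

with a real nonsingular matrix $A$. A fixed right preconditioner is absorbed into $A$. Norms are Euclidean or spectral. For approximations $x_j$ we write $r_j=Ax_j-b$, and we put

$$K_j=\operatorname{span}(r_0,\dots,A^jr_0),\qquad \mathcal R_j=r_0+AK_{j-1},$$

with $K_j=\{0\}$ for $j<0$. The GMRES residual $g_j$ is the shortest vector of $\mathcal R_j$ [10].

By the theorem of Faber and Manteuffel [4], minimization in a fixed inner product generally requires long recurrences. Weiss [14] therefore introduced CKS methods, defined by

$$r_j\in\mathcal R_j,\qquad r_j^TZ_jr_i=0\quad(i<j), \tag{1.2}$$

where $Z_j$ may change with $j$. If $AZ_j^{-1}$ is positive real, then $r_j$ is quasi-optimal in a norm that depends on $Z_j$ [14, theorem 4]. A three-term recurrence results from imposing, for $j\ge3$,

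$$Z_j^Tr_{j-1}=Z_{j-1}^Tr_{j-1},\qquad Z_j^Tr_{j-2}=Z_{j-1}^Tr_{j-2},\qquad Z_j^TAr_{j-1}=A^TZ_{j-1}^Tr_{j-1}, \tag{1.3}$$

see [14, theorem 6]. Weiss solves (1.3) by rank-three updates of the identity, and he suggests making the update as small as possible [14, (4.10)]. He then applies Schönauer's minimal residual smoothing [11]: $s_0=r_0$, and $s_j$ is the shortest vector on the line through $s_{j-1}$ and $r_j$. His paper ends with the prospect of convergence close to that of GMRES.

We grant that the updates stay small and ask how large the *loss*

$$L_k=\|s_k\|/\|g_k\|$$

can still be. Throughout, $0<\varepsilon<1$ is fixed and $\omega=(1-\varepsilon^2)^{-1/2}$.

DEFINITION 1. *A run of length $k$ consists of a system (1.1), nonzero residuals $r_0,\dots,r_k$, and matrices $Z_0=I,Z_1,\dots,Z_k$ that satisfy (1.2) and $\|Z_j-I\|\le\varepsilon$. We distinguish the four types in the table below. The supremum of $L_k$ over all runs of type $i$, in all dimensions, is denoted by $\Lambda_k^{(i)}$.*

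| Type | Additional conditions | Worst loss $\Lambda_k^{(i)}$ | Theorem |
|---|---|---|---|
| 1 | none | $=\omega^{k-1}$ | 5 |
| 2 | $Z_1=Z_2=I$, and (1.3) for $j\ge3$ | $\asymp\omega^{k/3}$ | 6, 8 |
| 3 | (1.3) for $j\ge1$, with $r_{-1}=0$ | $\sim(\omega-1)k/3$ | 10 |
| 4 | $Z_j=Z=Z^T$ for $j\ge1$ | $\sim\dfrac{\varepsilon\ln k}{\pi(1-\varepsilon)}$ | 11 |

Here $\asymp$ allows constant factors depending on $\varepsilon$, and $\sim$ means that the quotient tends to 1 as $k\to\infty$. Type 2 has the start of algorithm I in [14], whose first update occurs in step three. Type 4 consists of classical generalized cg methods.

For orthogonal residuals, Weiss [13] proved that $L_k=1$. The gain from smoothing in this case was studied by Gutknecht and Rozložník [6]. Chen and Meurant [2] showed that the best unsmoothed residual is then within the sharp factor $\sqrt{k+1}$ of GMRES.

For nonorthogonal residuals, the standard bounds involve the matrix $V$ of normalized residuals. QMR is a smoothing with different weights (Zhou and Walker [15]), and it loses at most $\|V\|\,\|V^+\|$ (Nachtigal [8]). For minimal residual smoothing one has $L_k\le\sqrt{k+1}\,\|V^+\|$ [14, (1.11)]. Eiermann and Ernst [3] interpret nonorthogonal bases as changes of the inner product, and Simoncini and Szyld [12] give identities for their effect on the residual. We know of no earlier sharp bound for $L_k$ with nonorthogonal residuals.

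## 2. Smoothed Residuals.

Call two subspaces $E,F$ *$\varepsilon$-orthogonal* if $|x^Ty|\le\varepsilon\|x\|\|y\|$ for $x\in E$, $y\in F$. This holds whenever $Z^TE\perp F$ and $\|Z-I\|\le\varepsilon$. Expanding $\|x+y\|^2$ shows that then

$$\max(\|x\|,\|y\|)\le\omega\|x+y\|. \tag{2.1}$$

In a run, each residual is $\varepsilon$-orthogonal to the span of its predecessors. Hence $r_0,\dots,r_j$ are independent, their span is $K_j$, and their affine hull is $\mathcal R_j$.

Let $E$ be spanned by at most three consecutive residuals $r_i$. By two applications of (2.1), each term of a unit vector $\sum\xi_ir_i\in E$ has norm at most $\omega^2$. The orthogonal projector $P_E$ therefore satisfies

$$\|P_Ex\|\le3\omega^2\max_i\frac{|x^Tr_i|}{\|r_i\|}. \tag{2.2}$$

The vectors $s_j$ and $g_j$ make sense for any independent sequence $r_0,\dots,r_k$, with $g_j$ the shortest affine combination of $r_0,\dots,r_j$. We invert them in the unit sphere:

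$$u_j=\frac{s_j}{\|s_j\|^2},\qquad u_j^*=\frac{g_j}{\|g_j\|^2},\qquad u_{-1}=0,\qquad\delta_j=\|u_j-u_{j-1}\|.$$

In these variables, smoothing resembles Haugazeau's projection method [7].

LEMMA 2. *The vector $u_j^*$ is the unique vector in $\operatorname{span}(r_0,\dots,r_j)$ with $r_i^Tu_j^*=1$ for $i\le j$. The vector $u_j$ is the unique vector in $\operatorname{span}(u_{j-1},r_j)$ with $r_j^Tu_j=1$ and $u_j-u_{j-1}\perp u_{j-1}$. Moreover,*

$$u_k^*-u_j\perp u_j\quad(j\le k),\qquad\|u_k\|^2=\sum_{j=0}^k\delta_j^2,\qquad L_k=\frac{\|u_k^*\|}{\|u_k\|}. \tag{2.3}$$

*Proof.* The shortest affine combination $g$ of independent vectors $a_i$ satisfies $a_i^Tg=\|g\|^2$ for all $i$. Apply this to $r_0,\dots,r_j$ and to the pair $s_{j-1},r_j$. The first relation of (2.3) follows from $s_j^Tu_k^*=1$, and the second from Pythagoras' theorem. □

If $v_j=\beta_jr_j$ with $\beta_j\ne0$ and $V=(v_0,\dots,v_k)$, lemma 2 gives

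$$\beta_j=v_j^Tu_j,\qquad\|u_k^*\|=\max_{\xi\ne0}\frac{|\beta^T\xi|}{\|V\xi\|}. \tag{2.4}$$

As in the constructions of Greenbaum, Pták and Strakoš [5], we shall choose the vectors first and the matrix afterwards. The next two lemmas serve this purpose.

LEMMA 3. *Let $v_0,\dots,v_k$ be independent and $f_j=\sum_{i\le j}y_iv_i$. Assume that $v_j^Tf_j\ne0$ for $j\ge0$ and $f_j^Tf_{j-1}\ne0$ for $j\ge1$. Then there are $\beta_j\ne0$ such that, for $r_j=v_j/\beta_j$,*

$$u_j=\nu_jf_j,\qquad\frac{\nu_j}{\nu_{j-1}}=\frac{\|f_{j-1}\|^2}{f_j^Tf_{j-1}},\qquad\frac{\|u_j\|}{\|u_{j-1}\|}=\frac1{|\cos\angle(f_j,f_{j-1})|}.$$

*Proof.* Define $\nu_j$ by the recursion with $\nu_0=1$, and put $\beta_j=\nu_jv_j^Tf_j$. The vectors $\nu_jf_j$ then satisfy the characterization in lemma 2. □

The two products in the hypothesis are nonzero polynomials in $y$. The hypothesis thus holds after an arbitrarily small perturbation of $y$, which we make tacitly when using the lemma.

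LEMMA 4. *Let $R=(r_0,\dots,r_k)$ and $W=(w_0,\dots,w_k)$ be square, with $D=W^TR$ diagonal and positive definite. Let $\Gamma$ be $\operatorname{tridiag}(-1,2,-1)$ with its first diagonal entry replaced by 1. Then $A=R\Gamma W^T$ is nonsingular, $r_j\in\mathcal R_j$ for all $j$, and*

$$AR=R\Gamma D,\qquad A^TW=W\Gamma D. \tag{2.5}$$

*Proof.* The matrix $\Gamma$ is positive definite, and (2.5) follows by multiplication. It gives $r_1=r_0-Ar_0/D_{00}$ and $r_{j+1}=2r_j-r_{j-1}-Ar_j/D_{jj}$. Hence $r_j\in\mathcal R_j$ by induction. □

## 3. General CKS Methods.

The first theorem is a stability version of the identity $s_k=g_k$ for orthogonal residuals.

THEOREM 5. *Every run satisfies $L_1=1$ and*

$$L_j\le\frac{L_{j-1}}{\sqrt{1-\|Z_j-I\|^2}}. \tag{3.1}$$

*For $k\ge1$ we have $\Lambda_k^{(1)}=\omega^{k-1}$. The supremum is unchanged if $A$ is required to be symmetric positive definite.*

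*Proof.* Clearly $s_1=g_1$. Fix $j$ and put $u=u_{j-1}$, $d=u_{j-1}^*-u$, $a=\|u\|$ and $\delta=\|d\|$. Then $L_{j-1}^2=1+\delta^2/a^2$. Write

$$v=r_j/\|r_j\|=p+cq,\qquad p\in K_{j-1},\quad q\perp K_{j-1},\quad\|q\|=1,\quad c>0.$$

Here $e=\|p\|\le\|Z_j-I\|$ and $c^2=1-e^2$. Let $\eta=1/\|r_j\|-v^Tu$. By lemma 2, $\eta=v^T(u_j-u)$, and $u_j^*=u+d+\xi_jq$ with $c\,\xi_j=\eta-p^Td$. Consequently

$$\|u_j\|^2\ge a^2+\eta^2,\qquad c^2\|u_j^*\|^2\le c^2(a^2+\delta^2)+(|\eta|+e\delta)^2. \tag{3.2}$$

Now (3.1) follows from the identity

$$c^2(a^2+\delta^2)+(|\eta|+e\delta)^2=L_{j-1}^2(a^2+\eta^2)-\Big(\frac{\delta|\eta|}a-ea\Big)^2. \tag{3.3}$$

For sharpness, let $e_0,\dots,e_k$ be the unit vectors of $\mathbb R^{k+1}$. Start with $r_0=e_0$, $r_1=e_1$ and $Z_1=I$. For $j\ge2$ choose $p\in\operatorname{span}(e_0,\dots,e_{j-1})$ with $p\perp u$, $\|p\|=\varepsilon$ and $p^Td=-\varepsilon\delta$. With a parameter $\eta>0$, put

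$$v=p+e_j/\omega,\qquad r_j=v/\eta,\qquad Z_j=I-vp^T.$$

Then $Z_j^Tr_j$ is a multiple of $e_j$, $\|Z_j-I\|=\varepsilon$, and both relations in (3.2) are equalities.

For $j=2$ we have $\delta=0$, so $L_2>1$ and $L_2\to\omega$ as $\eta\to\infty$. For $j\ge3$ we have $\delta>0$, and the choice $\eta=\varepsilon a^2/\delta$ gives $L_j=\omega L_{j-1}$.

Finally, all $\xi_j$ are positive, where $\xi_0=\xi_1=1$. The orthogonal vectors $e_j/\xi_j$ have inner product 1 with $u_k^*$, so they generate the same nested affine hulls as the $r_j$. Lemma 4, applied to them with $W=R$, supplies a symmetric positive definite $A$. □

## 4. Short Recurrences.

Put $w_j=Z_j^Tr_j$ and $E_j=\operatorname{span}(r_{j-2},r_{j-1},r_j)$, omitting negative indices. By (1.2), $w_j\perp K_{j-1}$. In runs of types 2 and 3 the first two equations of (1.3) hold for all $j\ge1$. Hence

$$Z_j^Tr_i=w_i\qquad(j-2\le i\le j). \tag{4.1}$$

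So the whole space $E_j$ is $\varepsilon$-orthogonal to $K_{j-3}$. This divides the exponent by three. Let

$$\gamma=\omega^{-1/3}=(1-\varepsilon^2)^{1/6}.$$

THEOREM 6. *Every run of type 2 satisfies*

$$\|s_k\|\le\min_{j\le k}\|r_j\|\le C_0\,\omega^{k/3}\|g_k\|,\qquad C_0=\frac{3\omega^4}{\omega-1}. \tag{4.2}$$

*If, in addition, there are constants $M$ and $0<\sigma<\gamma$ with*

$$\|g_k\|\le M\sigma^{k-j}\|g_j\|\qquad(0\le j\le k), \tag{4.3}$$

*then $L_k$ is bounded by a constant depending only on $\varepsilon$, $\sigma$ and $M$.*

*Proof.* Let $\mu=\min_{j\le k}\|r_j\|$, so that $\|s_k\|\le\mu$. For $3\le j\le k$, split a unit vector of $K_j$ along $K_{j-3}\oplus E_j$ and take its inner product with $u_j^*$. By (2.1), (2.2) and lemma 2,

$$\|u_j^*\|\le\omega\|u_{j-3}^*\|+3\omega^3/\mu.$$

For $j\le2$, (2.2) gives $\|u_j^*\|\le3\omega^2/\mu$. Iteration proves (4.2). For $3m\le k$ it also gives

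$$\|u_k^*\|\le\omega^m\|u_{k-3m}^*\|+C_0\omega^m/\mu.$$

Under (4.3), choose $m$ with $M(\omega\sigma^3)^m\le\frac12$. The first term on the right is then at most $\frac12\|u_k^*\|$, so $L_k\le2C_0\omega^m$. For $k<3m$ this bound follows from (4.2). □

Conditions (1.3) prescribe $Z_j^T$ on $\operatorname{span}(r_{j-2},r_{j-1},Ar_{j-1})$. Only these values enter the recurrence [14, (3.17)–(3.21)] and the conditions for the next step. The free vectors of the rank-three update therefore do not affect the $r_j$. They do affect the second smoothing step of algorithm I, which uses $Z_jr_j$. The next section covers this step as well.

## 5. Small Rank-Three Updates.

Suppose that independent vectors $r_i$ and further vectors $w_i$ are given. Define $Z_j$ by

$$Z_j^Tr_i=w_i\quad(j-2\le i\le j),\qquad Z_j^Tx=x\quad(x\perp E_j). \tag{5.1}$$

Then $Z_j-I$ has rank at most three, and the first two equations of (1.3) hold. The third holds if $Ar_{j-1}$ and $A^Tw_{j-1}$ are the same linear combination of $r_{j-2},r_{j-1},r_j$ and of $w_{j-2},w_{j-1},w_j$, respectively. In our examples (5.1) is the update of least Frobenius norm [14, (4.11)].

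DEFINITION 7. *A monotone smoothing of depth $m$ is any sequence $\tilde s_j\in\mathcal R_j$ with $\tilde s_0=r_0$,*

$$\tilde s_j\in\operatorname{span}(\tilde s_{j-1},r_{j-m},\dots,r_j),\qquad\|\tilde s_j\|\le\|\tilde s_{j-1}\|.$$

The coefficients may be chosen with full knowledge of the system. The double smoothing of algorithm I has depth 4, because its vector $Z_jr_j$ lies in $\operatorname{span}(r_{j-4},\dots,r_j)$.

THEOREM 8. *For each $m\ge1$ there is a constant $C=C(\varepsilon,m)$ with the following property. For every $k$ there is a run of type 2 and length $k$, with $\|A\|\|A^{-1}\|\le C$ and $\operatorname{rank}(Z_j-I)\le3$, such that for all $j\le k$*

$$\frac{\gamma^j}C\le\frac{\|g_j\|}{\|r_0\|}\le C\gamma^j,\qquad\frac{\|r_j\|}{\|r_0\|}\ge\frac{\gamma^{-j}}C,\qquad\frac{\|\tilde s_j\|}{\|r_0\|}\ge\frac1C. \tag{5.2}$$

*The last bound holds for every monotone smoothing of depth $m$, and also for every convex combination of the residuals.*

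Thus $\Lambda_k^{(2)}\asymp\omega^{k/3}$, and the second assertion of theorem 6 fails at $\sigma=\gamma$. Convex combinations include quasi-minimal residual smoothing [15].

*Proof.* We construct an infinite run in a Hilbert space and pass to finite dimensions at the end. Let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$, let $(S\xi)_j=\xi_{j+1}$, and put $y=(\gamma^j)_{j\ge0}$ and $c=\gamma^3=\sqrt{1-\varepsilon^2}$.

*Step 1: the vectors.* Let

$$B=(cI-S^3)(I-cS^3)^{-1}=cI-\varepsilon^2\sum_{l\ge1}c^{l-1}S^{3l}.$$

Its entries have the form $B_{ij}=t_{j-i}$, with $t_l=0$ for $l<0$. Since $(c-z^3)/(1-cz^3)$ has modulus 1 on the unit circle, $BB^T=I$. The kernel of $B$ is the three-dimensional space of sequences with $\xi_{j+3}=c\xi_j$. For $\tau>0$ the operator

$$V\xi=\big(B\xi,\ \tau(\xi_4-\gamma\xi_3),\ \tau(\xi_5-\gamma\xi_4)\big)$$

therefore maps $\ell^2$ onto $H=\ell^2\oplus\mathbb R^2$ and has kernel $\mathbb Ry$. Put $v_j=Ve_j$ and $\hat w_j=(ce_j,0,0)$. The $v_j$ are independent, and

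$$\hat w_i^Tv_j=c\,t_{j-i},\qquad v_j=\hat w_j\quad(j\le2). \tag{5.3}$$

For $\tau=0$, three consecutive $v_j$ have disjoint supports, and so do the differences $v_j-\hat w_j$. Also $\|v_j\|<1$, so that

$$\|v_j-\hat w_j\|^2=\|v_j\|^2-c^2<\varepsilon^2\|v_j\|^2.$$

Hence the map $v_i\mapsto v_i-\hat w_i$ has norm less than $\varepsilon$ on the span of any three consecutive $v_i$. Only finitely many of these spans depend on $\tau$, and we fix $\tau>0$ so small that the property persists. Since $V$ is onto, there is $c_0>0$ with

$$\|V\xi\|\ge c_0\operatorname{dist}(\xi,\mathbb Ry). \tag{5.4}$$

Choose $J\ge1$ with $c_0\gamma^{m-J}>\sqrt m$, and put

$$\beta_0=-\sum_{j=1}^J\gamma^{2j},\qquad\beta_j=\gamma^j\ \ (j\ge1),\qquad r_j=\frac{v_j}{\beta_j},\qquad w_j=\frac{\hat w_j}{\beta_j}.$$

Then $\|r_0\|<1$, and $\|r_j\|\ge c\gamma^{-j}$ for $j\ge1$. This proves the second part of (5.2). Note also that $\beta^Ty=\sum_{j>J}\gamma^{2j}>0$.

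*Step 2: the operator.* The operator $T_0=\gamma^{-1}(\gamma I-S)^T(\gamma I-S)$ is tridiagonal. Its off-diagonal entries are $-1$, and its diagonal is $\gamma,\alpha,\alpha,\dots$, where $\alpha=\gamma+\gamma^{-1}$. Since $\gamma I-S$ is onto with kernel $\mathbb Ry$, the operator $T_0$ has kernel $\mathbb Ry$ and range $y^\perp$.

Let $T$ be $T_0$ with row 0 divided by $\beta_0$. It has kernel $\mathbb Ry$ and range $\beta^\perp$, and these spaces are complementary. Therefore

$$AV=VT$$

defines a bounded operator $A$ on $H$ with a bounded inverse.

Because $\beta^TT=0$, the vector $Ar_j$ is a combination of $r_{j-1},r_j,r_{j+1}$ whose coefficients sum to zero. The coefficient of $r_{j+1}$ is nonzero, so $r_j\in\mathcal R_j$ by induction. For $i\ge2$ we have

$$Av_i=\alpha v_i-v_{i-1}-v_{i+1},\qquad A^T\hat w_i=\alpha\hat w_i-\hat w_{i-1}-\hat w_{i+1}.$$

To check the second equation, take its inner product with $v_j$. Both sides give $c(\alpha t_{j-i}-t_{j-i-1}-t_{j-i+1})$, and the $v_j$ span a dense subspace.

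Define $Z_j$ by (5.1). Then (1.3) holds for $j\ge3$. By step 1, (1.2) holds, $Z_1=Z_2=I$, and $\|Z_j-I\|\le\varepsilon$.

*Step 3: GMRES.* The elements of $\mathcal R_j$ are the vectors $V\xi$ with $\xi$ supported in $[0,j]$ and $\beta^T\xi=1$. Let $y^{(j)}$ be the truncation of $y$ to $[0,j]$. For $j>J$,

$$\beta^Ty^{(j)}\ge\gamma^{2J+2},\qquad\|Vy^{(j)}\|=\|V(y-y^{(j)})\|=O(\gamma^j).$$

This gives the upper bound for $\|g_j\|$. The lower bound follows from (4.2), because $\inf_j\|r_j\|>0$.

*Step 4: smoothing.* Let $Q$ be truncation to $[0,J]$. Let $\mathcal X$ be the compact set of all $\xi$ supported in $[0,J+m]$ with $\beta^T\xi=1$ and $\|V\xi\|\le1$. We claim that $Q\xi\notin\mathbb RQy$ for every $\xi\in\mathcal X$.

Suppose otherwise. Since $\beta^TQy=0$, the tail $\xi'=\xi-Q\xi$ satisfies $\beta^T\xi'=1$, so $\|\xi'\|\ge\gamma^{-J}/\sqrt m$. The sine of the angle between $y-Qy$ and $\operatorname{span}(e_{J+1},\dots,e_{J+m})$ is $\gamma^m$. By (5.4),

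$$\|V\xi\|\ge c_0\operatorname{dist}\big(\xi',\mathbb R(y-Qy)\big)\ge c_0\gamma^m\|\xi'\|>1,$$

a contradiction. By compactness there is thus $\vartheta>0$ with $\operatorname{dist}(Qy,\mathbb RQ\xi)\ge\vartheta\|y\|$ for all $\xi\in\mathcal X$.

Now write a monotone smoothing of depth $m$ as $\tilde s_j=V\xi^{(j)}$, with $\xi^{(j)}$ supported in $[0,j]$. Monotonicity gives $\xi^{(J+m)}\in\mathcal X$. Later steps bring in only residuals of index greater than $J$. So $Q\xi^{(j)}$ is a multiple of $Q\xi^{(J+m)}$ for $j\ge J+m$. The sine of the angle between $\xi^{(j)}$ and $y$ is then at least $\vartheta$, and (5.4) yields

$$\|\tilde s_j\|\ge c_0\vartheta\|\xi^{(j)}\|\ge c_0\vartheta/\|\beta\|.$$

By monotonicity this also holds for smaller $j$.

A convex combination $V\xi$ of the residuals has $\xi_0\le0\le\xi_1$. Hence $\operatorname{dist}(y,\mathbb R\xi)\ge\gamma$, and the same estimate holds with $\gamma/\|y\|$ in place of $\vartheta$.

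*Step 5: finite dimensions.* Let $X$ be the span of $r_0,\dots,r_k,w_0,\dots,w_k$, and let $A=UN$ be the polar decomposition. Put

$$H_0=X+NX+AX+U^TX+A^TX.$$

Let $N_0$ be the compression of $N$ to $H_0$. The operator $U$ maps $NX+U^TX$ isometrically into $H_0$. Extend this restriction to an orthogonal map $U_0$ of $H_0$.

Then $A_0=U_0N_0$ agrees with $A$ on $X$, and $A_0^T$ agrees with $A^T$ on $X$. The condition number of $A_0$ is at most that of $A$. So $A_0$ gives the required run of length $k$. A finite monotone smoothing extends to an infinite one by repeating its last vector, so step 4 applies to it. □

## 6. The Lanczos Start.

Imposing (1.3) in the first two steps as well turns the method into biconjugate gradients.

LEMMA 9. *In a run of type 3, $w_i^Tr_j=0$ for all $i\ne j$.*

*Proof.* Write $r_j=\phi Ar_{j-1}+\alpha r_{j-1}+\alpha'r_{j-2}+z$ with $z\in K_{j-3}$. By (1.3) and (4.1),

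$$w_j=\phi A^Tw_{j-1}+\alpha w_{j-1}+\alpha'w_{j-2}+Z_j^Tz.$$

Taking the inner product with $z$ gives $z^TZ_jz=0$, so $z=0$. Hence $r_j=p_j(A)r_0$ and $w_j=p_j(A^T)r_0$ with the same polynomials. Thus $w_i^Tr_j$ is symmetric in $i$ and $j$, and it vanishes for $j<i$. □

THEOREM 10. *Every run of type 3 satisfies*

$$L_k\le(\omega-1)\Big\lceil\frac{k+1}3\Big\rceil+6\omega^3\sqrt{k+1}. \tag{6.1}$$

*Moreover, $\Lambda_k^{(3)}\sim(\omega-1)k/3$.*

*Proof. Upper bound.* Divide $0,\dots,k$ into $\lceil(k+1)/3\rceil$ blocks of at most three consecutive indices. For a given block, let $E$ be the span of its residuals and $F$ the span of all the others. These spaces are $\varepsilon$-orthogonal by (4.1) and lemma 9. The projector $\Pi$ of $K_k$ onto $E$ along $F$ thus has norm at most $\omega$. We take its transpose within $K_k$.

Let $u$ be the last $u_j$ before the block, so that $\Pi u=0$. Put

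$$u^*=u_k^*,\qquad d=u^*-u,\qquad h=P_Ed,\qquad y=P_Eu,\qquad x=\Pi^Tu=\Pi^Ty.$$

Then $x^Tu=0$, $x^Ty=u^Ty=\|y\|^2$ and $\|x\|\le\omega\|y\|$. The vector $z=x-\omega y+(\omega-1)u$ therefore satisfies

$$\|z\|^2=\|x\|^2-\omega^2\|y\|^2+(\omega-1)^2\|u\|^2\le(\omega-1)^2\|u_k\|^2.$$

Since $d\perp u$, both $\|d\|$ and $\|y\|$ are at most $\|u^*\|$, and

$$
\begin{aligned}
u^{*T}\Pi u^*&=x^Td+h^T\Pi d=z^Td+\omega y^Th+h^T\Pi d\\
&\le\|u^*\|\big((\omega-1)\|u_k\|+2\omega\|h\|\big).
\end{aligned}\tag{6.2}
$$

For $i$ in the block, $d^Tr_i=(u_i-u)^Tr_i$. So (2.2) gives $\|h\|\le3\omega^2\sum_i\delta_i$, where the sum runs over the block.

The projectors of all the blocks add up to the identity. Summing (6.2) and using $\sum_{i=0}^k\delta_i\le\sqrt{k+1}\,\|u_k\|$ proves (6.1).

*Lower bound.* Let $N=\lfloor k/3\rfloor\ge3$, $t=\omega-1$ and $\theta=2\pi/N$, and let $\mathbf 1$ be the vector of ones. Choose vectors $a_0,\dots,a_{N-1}$ with the positive definite Gram matrix $I-\frac t{1+tN}\mathbf 1\mathbf 1^T$, and put

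$$v_j=(a_j,\ \sqrt t\cos j\theta,\ \sqrt t\sin j\theta).$$

The matrix $\Phi=(\cos(i-j)\theta)_{i,j}$ satisfies $\Phi\mathbf 1=0$ and $\Phi^2=\frac N2\Phi$. The Gram matrix of the $v_j$ and its inverse are therefore

$$G=I-\frac t{1+tN}\mathbf 1\mathbf 1^T+t\Phi,\qquad G^{-1}=I+t\mathbf 1\mathbf 1^T-\frac t{1+tN/2}\Phi.$$

Both have diagonal entries at most $\omega$. The angle between $v_j$ and the corresponding dual basis vector thus has cosine at least $1/\omega$, and sine at most $\varepsilon$.

Put $m=N^{3/4}$ and $\lambda=1-1/m$, and apply lemma 3 with $y_i=\lambda^{-i}$. The component $\sum_{i\le j}\lambda^{j-i}a_i$ of $\lambda^jf_j$ has norm at most $\sqrt m$. The remaining two coordinates, read as a complex number, are

$$\sqrt t\,e^{\mathrm ij\theta}\,\frac{1-(\lambda e^{-\mathrm i\theta})^{j+1}}{1-\lambda e^{-\mathrm i\theta}}=\sqrt t\,m\,e^{\mathrm ij\theta}(1+o(1)),$$

uniformly for $j\ge N^{7/8}$. In this range it follows that

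$$v_j^Tf_j/\|f_j\|=\sqrt t+o(1),\qquad\angle(f_j,f_{j-1})=O(1/m).$$

As $N/m^2\to0$, lemma 3 shows that $\|u_j\|=(1+o(1))\|u_{N-1}\|$ there, and that the $\nu_j$ have one sign. Hence $\beta_j=\pm(\sqrt t+o(1))\|u_{N-1}\|$ with a common sign. For the $o(N)$ earlier indices, $|\beta_j|\le\sqrt\omega\,\|u_{N-1}\|$. Since $\mathbf 1^TG\mathbf 1=N/(1+tN)<1/t$, formula (2.4) with $\xi=\mathbf 1$ gives

$$\|u_{N-1}^*\|\ge(1-o(1))\,tN\,\|u_{N-1}\|. \tag{6.3}$$

It remains to embed this sequence in a run. Place the vectors $v_j/\beta_j$ at positions $3,6,\dots,3N$. For each of them, let the associated vector $w$ be its orthogonal projection onto the line of its dual basis vector. Fill the other positions up to $k$ with vectors of length $\rho$ in new, mutually orthogonal directions, and take $w_i=r_i$ there.

Lemma 4 and (5.1) give $A$ and $Z_j$ satisfying (1.2) and (1.3) for all $j\ge1$. Any three consecutive positions contain at most one of the original vectors, so $\|Z_j-I\|\le\varepsilon$.

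Let $\rho\to\infty$. Then $s_3\to r_3$, and each later inserted vector changes the smoothed residual by $O(1/\rho)$. So $s_k$ tends to the smoothed residual of the original sequence. Inserting vectors cannot increase the GMRES residual norm. Hence (6.3) gives $\Lambda_k^{(3)}\ge(1-o(1))\,tk/3$. □

## 7. Constant Symmetric Matrices.

The loss is unbounded even if $Z_j$ does not change at all. We use a theorem of Angelos, Cowen and Narayan [1]: on $n\times n$ matrices with the spectral norm, the map taking a matrix to its triangular part has norm $(1/\pi+o(1))\ln n$. Triangular truncation also produces the logarithm in Oswald's worst-case analysis of SOR [9].

THEOREM 11. *Let $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Then*

$$\Lambda_k^{(4)}\sim\frac{\kappa-1}{2\pi}\ln k=\frac{\varepsilon\ln k}{\pi(1-\varepsilon)}.$$

*The lower bound holds for systems with $A^TZ=ZA$.*

*Proof. Upper bound.* Scale $v_j=\beta_jr_j$ so that $V^TZV=(1+\varepsilon)I$. The spectrum of $G=V^TV$ then lies in $[1,\kappa]$, and $\|u_k^*\|\le\|\beta\|$ by (2.4). Let $\Theta\ge1$ be the norm of the lower triangular part of $G$, including the diagonal. Applying [1] to $G-\frac{\kappa+1}2I$ gives

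$$\Theta\le\Big(\frac{\kappa-1}{2\pi}+o(1)\Big)\ln k.$$

Fix $0<\tau<1$. Consider an index interval $\mathcal I$ on which $\tau a<\|u_j\|\le a$, and put $\zeta=a^{-1}(\sum_{\mathcal I}\beta_j^2)^{1/2}$. To bound $\zeta$ we may scale the residuals so that $a=1$. Then $\sum_{\mathcal I}\delta_j^2\le1$.

Write $u_j=\lambda_ju_{j-1}+\alpha_jv_j$. Since $G\succeq I$, we have $|\alpha_j|\le\delta_j$. Lemma 2 and (2.4) give

$$(\lambda_j-1)\|u_{j-1}\|^2=-\alpha_jv_j^Tu_{j-1},\qquad|v_j^Tu_{j-1}|\le|\beta_j|+\sqrt\kappa\,\delta_j.$$

Hence the sum of $|\lambda_j-1|$ over $\mathcal I$, without its first index, is at most $\tau^{-2}(\zeta+\sqrt\kappa)$. We can therefore cut $\mathcal I$ greedily into

$$n\le1+\tau^{-3}(\zeta+\sqrt\kappa)$$

intervals $[p,q]$ with $\sum_{p<j\le q}|\lambda_j-1|\le\tau$. On such an interval the products $\chi_j=\lambda_{p+1}\cdots\lambda_j$ lie between $1-\tau$ and $(1-\tau)^{-1}$, and

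$$\frac{\beta_j}{\chi_j}=v_j^Tu_p+\sum_{p<i\le j}G_{ji}\frac{\alpha_i}{\chi_i}.$$

Moreover $\sum_j(v_j^Tu_p)^2\le\kappa$ for each $p$. Taking Euclidean norms over $\mathcal I$, we obtain

$$(1-\tau)\zeta\le\sqrt{\kappa n}+\frac\Theta{1-\tau}.$$

With the bound on $n$ this yields $\zeta\le(1-\tau)^{-2}\Theta+O(\sqrt\Theta)$, where the constant depends only on $\kappa$ and $\tau$. Summing over the levels $a=\tau^l\|u_k\|$, $l\ge0$, gives

$$L_k\le(1-\tau^2)^{-1/2}\big((1-\tau)^{-2}\Theta+O(\sqrt\Theta)\big).$$

Divide by $\ln k$, let $k\to\infty$, and then let $\tau\to0$.

*Lower bound.* Put $\ell=\ln k$, $\theta_0=\ell^2/k$ and $\theta_1=1/\ell$. For large $k$, take a basis $v_0,\dots,v_k$ of $\mathbb R^{k+1}$ with Gram matrix

$$G=I+\frac{\kappa-1}\pi\Big(\int_{\theta_0}^{\theta_1}\cos\big((i-j)(\tfrac\pi2+\theta)\big)\,d\theta\Big)_{i,j}.$$

This is a Toeplitz matrix whose symbol takes only the values 1 and $\kappa$, so its spectrum lies in $[1,\kappa]$. Suppose that $\xi_j$ equals $\cos(\pi j/2)$, or $\sin(\pi j/2)$, on an index interval and vanishes elsewhere. Then $\sum_j\xi_je^{\mathrm ij(\pi/2+\theta)}=O(1/\theta)$, and hence

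$$\|V\xi\|^2=\|\xi\|^2+O(k/\ell^2). \tag{7.1}$$

Apply lemma 3 with $y_j=\cos(\pi j/2)$, and consider the indices $j\ge k/\ell$. We have $\|f_j\|^2=\frac j2(1+O(1/\ell))$ by (7.1), and $\|v_j\|^2=1+O(1/\ell)$. The angle between $f_j$ and $f_{j-1}$ is zero for odd $j$. For even $j$ it is acute, with squared sine at most $\frac2j(1+O(1/\ell))$. Since $\ln(k/j)\le\ln\ell$, lemma 3 gives

$$\ln\frac{\|u_k\|^2}{\|u_j\|^2}\le\ln\frac kj+o(1),\qquad\text{and so}\qquad\frac{\nu_j}{\nu_k}\ge1-o(1). \tag{7.2}$$

Next we compute $v_j^Tf_j=\sum_{l=0}^jG_{j,j-l}\,y_{j-l}$. The product formula for cosines produces the frequencies $\theta$ and $\pi+\theta$ in $l$. The latter contributes $O(1)$, so

$$v_j^Tf_j=\frac{\kappa-1}{2\pi}\operatorname{Re}\Big(e^{\mathrm i\pi j/2}\int_{\theta_0}^{\theta_1}\frac{1-e^{\mathrm i(j+1)\theta}}{1-e^{\mathrm i\theta}}\,d\theta\Big)+O(1).$$

Here $(1-e^{\mathrm i\theta})^{-1}=\mathrm i/\theta+O(1)$. Integration by parts gives $\int_{\theta_0}^{\theta_1}e^{\mathrm i(j+1)\theta}\theta^{-1}d\theta=O(1/(j\theta_0))=O(1)$. Thus

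$$v_j^Tf_j=-\Theta'\sin\frac{\pi j}2+O(1),\qquad\Theta'=\frac{\kappa-1}{2\pi}\ln\frac{\theta_1}{\theta_0}\sim\frac{\kappa-1}{2\pi}\ln k. \tag{7.3}$$

In (2.4), take $\xi_j=\sin(\pi j/2)$ for $j\ge k/\ell$ and $\xi_j=0$ otherwise. Since $\beta_j=\nu_jv_j^Tf_j$, relations (7.1)–(7.3) give

$$\|u_k^*\|\ge(1-o(1))\,\Theta'|\nu_k|\sqrt{k/2}=(1-o(1))\,\Theta'\|u_k\|.$$

Finally, $Z=(1+\varepsilon)(VV^T)^{-1}$ has its spectrum in $[1-\varepsilon,1+\varepsilon]$ and makes the residuals orthogonal. Lemma 4 with $W=ZR$ supplies a matrix $A$ for which $ZA$ is symmetric. □

These examples are runs of biconjugate gradients with left starting vector $Zr_0$. Their normalized residual bases have condition number at most $\kappa$, so QMR loses at most the factor $\kappa$ on them [8]. Minimal residual smoothing can therefore be worse than QMR by an unbounded factor, even when the basis is arbitrarily close to orthonormal. In particular, the growing factor in [14, (1.11)] cannot be replaced by a constant for minimal residual smoothing.

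## 8. Outlook.

All results concern a single cycle without restarts, and the dimensions of the examples grow with $k$. Only theorem 8 controls the condition number of $A$. We have not determined the worst loss of types 3 and 4 under such a restriction, nor that of type 2 for positive real $A$.

Types 2 and 3 are compared at the same $\varepsilon$. On a given system the two starts generally produce updates of different sizes, so neither is claimed to be better on every system.

## 9. Conclusion.

No fixed tolerance $\varepsilon>0$ for $\|Z_j-I\|$ keeps a smoothed CKS method within a constant factor of GMRES on all systems. For Weiss's three-term method, a uniform bound holds when GMRES converges, in the sense of (4.3), with a factor smaller than $(1-\varepsilon^2)^{1/6}$. At that factor the method can diverge, and no monotone smoothing of fixed depth can be relied on to recover convergence. Imposing the update conditions from the first step reduces the worst loss from exponential to linear. A constant symmetric $Z$ reduces it to logarithmic.
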